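# A Short Proof of Convergence for the Gradient Combiner

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training of embeddings must merge the gradients of many hosts into one update. The Gradient Combiner (GC) of Gill et al. does this by repeated orthogonal projection. Their main theorem says that the resulting algorithm is pseudogradient. Its proof uses an induction on the distribution of the partial result, two calculations with angles, and auxiliary lemmas about the projected gradient.

This paper proves the theorem from a single identity: the output of GC is a sum of the sampled gradients, each multiplied by a projection that is independent of it. The two required estimates then take one line each, and neither depends on which projections GC chooses. We also show that the assumptions are necessary, and we derive almost sure convergence without any stochastic approximation or martingale theorem.

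## 1 Introduction

Embeddings of words and graph vertices are commonly trained by stochastic gradient descent (SGD), and large datasets make it attractive to spread this work over a cluster. The hosts' gradients must then be merged. Averaging them can slow training, while adding them can overshoot. The GraphAny2Vec system of Gill et al. [1] keeps a running result and adds only the part of each new gradient that is orthogonal to it. This rule is the *Gradient Combiner*.

The obstacle to analyzing GC is that it is nonlinear, so its output is generally a biased estimate of the gradient. The main theorem of [1, Appendix A.3] says that it is nevertheless *pseudogradient*: its mean makes an acute angle with the true gradient, and its second moment is bounded. The proof there follows the distribution of the running result from one merge to the next.

We show that the running result need not be studied at all. Its only role is to select a matrix weight for the next gradient, and it makes this selection before that gradient is drawn. The first weight is the identity, which gives the progress of ordinary SGD. Every later weight is positive semidefinite, so on average it cannot undo that progress.

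Section 2 fixes the definitions. Section 3 contains the whole proof of the main theorem, and Section 4 gives its consequences. Section 5 compares the two proofs, Section 6 credits earlier work, and Section 7 concludes. The appendix proves the convergence step that [1] takes from the literature.

## 2 Background

We recall the training model (Section 2.1), the pseudogradient conditions (Section 2.2), and the combiner (Section 2.3).

### 2.1 Stochastic Gradient Descent

Let $L_1,\dots,L_N:\mathbb R^n\to\mathbb R$ be continuously differentiable losses, and suppose that $L=\frac1N\sum_m L_m$ has a minimizer $w^*$. A *sampled gradient* at $w$ is $g=\nabla L_m(w)$ with $m$ uniformly random, so $E(g)=\nabla L(w)$. Training starts at a fixed $w_0$ and iterates

$$w_{i+1}=w_i-\alpha_i h_i,$$

where the rates $\alpha_i$ are deterministic and $h_i$ is built from fresh samples at $w_i$. Sequential SGD takes $h_i$ to be one sampled gradient.

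Conditions on $w$ are imposed on a fixed convex set $W$ containing all the iterates. The reader may take $W=\mathbb R^n$.

### 2.2 Pseudogradient Algorithms

Write $h$ for the random direction at $w$. Following [1], the iteration is *pseudogradient* if:

- **(P1)** For each $\epsilon>0$ there is $\delta>0$ such that $\nabla L(w)^T E(h)\ge\delta$ whenever $L(w)\ge L(w^*)+\epsilon$.
- **(P2)** $E\|h\|^2$ is bounded by a constant independent of $w$.
- **(P3)** $\alpha_i\ge0$, $\sum_i\alpha_i=\infty$, and $\sum_i\alpha_i^2<\infty$.

Gill et al. introduce three assumptions in the course of their proof. We state them in advance:

- **(A1)** For each $\epsilon>0$ there is $\delta>0$ such that $\|\nabla L(w)\|^2\ge\delta$ whenever $L(w)\ge L(w^*)+\epsilon$.
- **(A2)** There is $B$ such that $\|\nabla L_m(w)\|\le B$ for all $m$ and $w$.
- **(A3)** The rates, inherited from sequential SGD, satisfy (P3).

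In [1], the first assumption is worded as the gradient vanishing only at the optimum. For compact $W$, this implies (A1) by continuity. In general it must be read in the uniform form above, because the theorem is false whenever (A1) fails (Corollary 2).

### 2.3 Gradient Combiner

Let $P(s)$ be the orthogonal projection onto $s^\perp$. The combiner of [1] is

$$GC(g,s)=s+g-\frac{s^Tg}{\|s\|^2}\,s=s+P(s)\,g. \tag{1}$$

The last expression also covers $s=0$, where $P(0)=I$. To merge $g_1,\dots,g_k$, set $s_0=0$ and $s_j=GC(g_j,s_{j-1})$, and output $GC(g_1,\dots,g_k)=s_k$. Since $s_1=g_1$, this is the nesting used in [1].

## 3 Gradient Combiner as a Weighted Sum

**Theorem 1** (Gill et al. [1]). *Assume (A1)–(A3), and let $k\ge1$. The algorithm whose direction is $h=GC(g_1,\dots,g_k)$, for $k$ independent sampled gradients at the current model, is pseudogradient.*

*Proof.* Fix $w$, and put $\mu=\nabla L(w)$ and $P_j=P(s_{j-1})$. By (1),

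$$h=P_1g_1+\dots+P_kg_k,\qquad P_1=I. \tag{2}$$

The projection $P_j$ depends only on $g_1,\dots,g_{j-1}$, so it is independent of $g_j$. Orthogonal projections are positive semidefinite, hence

$$\mu^TE(h)=\sum_{j=1}^k\mu^TE(P_j)\,\mu\ \ge\ \|\mu\|^2. \tag{3}$$

They also do not increase length, hence

$$\|h\|\le\sum_{j=1}^k\|g_j\|\le kB. \tag{4}$$

Now (3) and (A1) give (P1), (4) gives (P2), and (A3) gives (P3). ∎

## 4 Sharpness and Convergence

### 4.1 The Assumptions Are Necessary

The proof in [1] also obtains the finer bound $E\|h\|^2\le kE\|g_1\|^2$. Theorem 1 does not need this bound, but it is easy to recover, together with a converse.

**Corollary 2.** *At every $w$, without assuming (A1)–(A3),*

$$\|\mu\|^2\le\mu^TE(h)\le k\|\mu\|^2,\qquad E\|g_1\|^2\le E\|h\|^2\le kE\|g_1\|^2. \tag{5}$$

*Consequently, GC is pseudogradient if and only if (A1)–(A3) hold.*

*Proof.* Each term of the sum in (3) lies in $[0,\|\mu\|^2]$, and the first equals $\|\mu\|^2$. Since $P_jg_j\perp s_{j-1}$, we have $\|h\|^2=\sum_j\|P_jg_j\|^2$. Here the $j$th term lies in $[0,\|g_j\|^2]$, and the first equals $\|g_1\|^2$. This proves (5).

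Sufficiency of the assumptions is Theorem 1. Conversely, (5) turns (P1) into (A1) with constant $\delta/k$. It also turns a bound $E\|h\|^2\le C$ into $\frac1N\sum_m\|\nabla L_m(w)\|^2\le C$, which gives (A2) with $B=\sqrt{NC}$. Finally, (P3) is (A3). ∎

The assumptions do not involve $k$. Thus GC is pseudogradient exactly when sequential SGD, the case $k=1$, is.

### 4.2 Convergence

Gill et al. pass from Theorem 1 to convergence by quoting a simplified general theorem on pseudogradient algorithms. That theory assumes a Lipschitz gradient ([2]; see the restatement in [3, Section 4.2]). The simplified statement omits this hypothesis. We restore it, since Appendix A.2 shows that convergence can fail without it.

**Theorem 3.** *Assume (A2) and (A3), and let $\nabla L$ be $\beta$-Lipschitz on $W$ for some $\beta>0$. With probability one, the iterates of GC have the following properties.*

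1. *$\nabla L(w_i)\to0$.*
2. *If (A1) holds, then $L(w_i)\to L(w^*)$.*
3. *If, in addition, $w^*$ is the only minimizer and $W$ is bounded or equal to $\mathbb R^n$, then $w_i\to w^*$.*

Appendix A.1 derives this directly from (3) and (4).

## 5 Evaluation

### 5.1 Comparing With the Original Proof

The table lists what each argument uses at each step.

| Step | Gill et al. [1] | This paper |
|---|---|---|
| Mean for two gradients | Average over the dataset, expanded in sines and cosines | No separate case |
| Mean for $k$ gradients | Induction, enumeration of the values of the running result, and a second angle calculation | Equation (3) |
| Second moment | Two separately proved properties of the projected gradient, then Pythagoras, extended to $k$ inputs | Triangle inequality (4) |
| Convergence | External theorem | Proved in Appendix A.1 |

### 5.2 Impact of the Choice of Projections

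The proof of Theorem 1 never uses the orthogonality of the new contribution to the running result, which is the property GC was designed around. It applies to any sum (2) in which $P_1=I$ and each $P_j$ is symmetric, has eigenvalues in $[0,1]$, and is independent of $g_j$.

For example, a reduction over graph nodes applies GC separately to each node's block of coordinates. This makes $P_j$ block diagonal, and Theorems 1 and 3 hold with unchanged proofs.

**Scope.** Like the theorem in [1], these results concern independent gradients evaluated at a common model. They do not model the local steps that hosts take between synchronizations. Nor do they assert (A1) for the Skip-gram loss, which has a stationary point at the zero model.

## 6 Related Work

The combiner, Theorem 1, and the estimates $\mu^TE(h)\ge\|\mu\|^2$ and $E\|h\|^2\le kE\|g_1\|^2$ are due to Gill et al. [1]. Their proof is the closest predecessor of ours. It already writes one merge in matrix form and uses independence within that merge. Our simplification is to write the entire output as the sum (2) and leave the weights unevaluated.

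Maleki et al. [4] later introduced Adasum, a symmetrized variant of the combiner. Their convergence argument follows the distribution of the result through the levels of a binary tree, controlling the norm and angle of its mean. It concerns a different operator and does not supply a proof of Theorem 1.

The pseudogradient framework is due to Polyak and Tsypkin [2]. Bertsekas and Tsitsiklis [5] give general convergence results for gradient methods with errors, and we claim no new convergence principle in Theorem 3. Its proof begins with the standard descent estimate. The step from a weighted sum to a limit is a version of a lemma of Alber, Iusem, and Solodov [6]. We prove that step by taking cubes, a discrete form of Tao's argument [7] for a variant of Barbălat's lemma (see also [8]). Part 3 uses a standard connectedness argument about basins of attraction.

## 7 Conclusions

GC is one SGD direction plus further sampled gradients, whose positive semidefinite weights are chosen before those gradients are seen. This description yields the pseudogradient theorem in two inequalities, under assumptions that are necessary as well as sufficient. The same proof serves any other combiner that chooses bounded weights in this way.

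## A Appendix

### A.1 Gradient Combiner Convergence Proof

*Proof of Theorem 3.* Integrating the Lipschitz gradient along a segment gives

$$L(y)\le L(x)+\nabla L(x)^T(y-x)+\tfrac\beta2\|y-x\|^2\qquad(x,y\in W). \tag{6}$$

**Part 1.** Put $u_i=\|\nabla L(w_i)\|$. Each $w_i$ takes finitely many values, so the expectations in the next line are finite. Apply (6) to one step, and use (3) and (4) conditionally on $w_i$:

$$E\,L(w_{i+1})\le E\,L(w_i)-\alpha_iE(u_i^2)+\tfrac\beta2k^2B^2\alpha_i^2.$$

Summing, and using $L\ge L(w^*)$ and (A3), gives $E\sum_i\alpha_iu_i^2<\infty$. Hence $\sum_i\alpha_iu_i^2<\infty$ almost surely. Fix a run on which this holds.

Let $K=\beta kB$. By (4) and the Lipschitz condition, $|u_{i+1}-u_i|\le K\alpha_i$. The mean value theorem gives

$$|u_{i+1}^3-u_i^3|\le3K\alpha_i(u_i+K\alpha_i)^2\le6K\alpha_iu_i^2+6K^3\alpha_i^3.$$

The right side is summable, so $u_i^3$ converges, and therefore so does $u_i$. The limit is zero, because $\sum_i\alpha_iu_i^2<\infty$ while $\sum_i\alpha_i=\infty$.

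**Part 2.** Given $\epsilon>0$, take $\delta$ from (A1). Eventually $u_i^2<\delta$, and then $L(w_i)<L(w^*)+\epsilon$.

**Part 3.** By Part 2, every limit point of $(w_i)$ minimizes $L$ and so equals $w^*$. This settles the case of bounded $W$.

Now let $W=\mathbb R^n$ and fix $r>0$. The minimum $c$ of $L$ on the sphere $\|w-w^*\|=r$ exceeds $L(w^*)$. The set $\{L<c\}$ therefore splits into an open part $U$ inside the sphere and an open part $V$ outside it. By Part 2, it suffices to show that $V$ is empty.

Define the continuous map $F(w)=w-\nabla L(w)/\beta$. By (6),

$$L\big(w-t\nabla L(w)/\beta\big)\le L(w)-\frac{t}{2\beta}\|\nabla L(w)\|^2\qquad(0\le t\le1). \tag{7}$$

If $L(w)<c$, the segment from $w$ to $F(w)$ thus misses the sphere. Hence $F(U)\subseteq U$ and $F(V)\subseteq V$.

Summing (7) with $t=1$ along any orbit of $F$ shows that the gradient tends to zero along it. By (A1), every orbit enters $\{L<c\}$. So $\mathbb R^n$ is the disjoint union of the open sets $\bigcup_{m\ge0}F^{-m}(U)$ and $\bigcup_{m\ge0}F^{-m}(V)$. The first contains $w^*$. Since $\mathbb R^n$ is connected, the second is empty, and so is $V$. ∎

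### A.2 The Smoothness Hypothesis Cannot Be Dropped

This example is not used in any proof above. It shows that (A1)–(A3) alone do not imply convergence.

On $\mathbb R^2$, let $f(w)=\sqrt{1+\|w\|^2}$ and $\alpha_i=1/(i+1)$. The ascent sequence $x_0=(1,0)$, $x_{i+1}=x_i+\alpha_i\nabla f(x_i)$ moves along the first axis to infinity. Choose disjoint closed discs centered at the $x_i$, with radii $\rho_i\le\frac12$.

Fix a smooth function $\theta$ that equals $\pi$ near $0$ and vanishes on $[\frac12,\infty)$. Within the $i$th disc, let $\Phi$ rotate the circle of radius $\rho$ about $x_i$ through the angle $\theta(\rho/\rho_i)$. Outside the discs, let $\Phi$ be the identity. These twists are rescaled copies of one map, and only finitely many meet any bounded set. So $\Phi$ is a smooth diffeomorphism with $D\Phi$ and $(D\Phi)^{-1}$ uniformly bounded.

Take $N=1$ and $L=f\circ\Phi$. Then $\nabla L(w)=D\Phi(w)^T\nabla f(\Phi(w))$, so $L$ inherits (A1) and (A2) from $f$. Its only minimizer is $0$.

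All sampled gradients coincide, so GC outputs $\nabla L(w)$ for every $k$. Since $\Phi(x_i)=x_i$ and $D\Phi(x_i)=-I$, we have $\nabla L(x_i)=-\nabla f(x_i)$. Starting from $w_0=x_0$, the algorithm therefore follows $w_i=x_i$, and $L(w_i)\to\infty$.
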